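# Whittle Index based Q-Learning Is Model Learning: Realizability Forces Low-Rank Transitions in Restless Multi-Armed Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** Q-learning for Whittle indices is scaled to large state spaces by assuming that a small function class represents an arm's Q-function at each of its indices. For a single Markov decision process, such realizability says nothing about the transitions and does not suffice for efficient learning. We prove that for Whittle indices it determines the transitions. If an arm has distinct indices, then $d$ linear features realize its Q-functions if and only if the arm is a linear MDP in those features. The proof inverts the map from transitions to Q-functions explicitly, with a bound independent of the number of states and of the gaps between indices. Consequently, realizability suffices to learn the indices from one trajectory of length $T$ with error $\mathrm{poly}(d,H,1/\omega)/\sqrt T$, up to logarithms and in polynomial time. Here $H$ is the mixing horizon and $\omega$ is the indexability margin. A statistical guarantee also holds for arbitrary finite classes, including finite-precision neural networks. With tied indices, learning from a fixed behavior policy can require exponentially many samples.

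## 1 Introduction

In a restless multi-armed bandit (RMAB), a controller activates $K$ of $N$ Markovian arms at each step. Whittle [1] proposed ranking each arm by the subsidy at which resting and activating it are equally attractive. The resulting policy is asymptotically optimal under a stability condition [2].

When the dynamics are unknown, the indices must be learned. First, tabular methods do this by Q-learning [3] or by estimating the model [4], at a cost that grows with the number of states. Second, linear function approximation was introduced to remove that cost [5]. Third, Xiong and Li [6] proposed a neural version and analyzed it through the linearization of the network. Their $\mathcal O(1/T^{2/3})$ bound rests on a drift property of the mean update. It also contains an approximation term, which vanishes when the target Q-function lies in the linearized class.

The last condition is called *realizability*. For a single Markov decision process (MDP), it is too weak for efficient learning. Linear realizability allows exponential sample complexity [7, 8] and computational hardness with a constant number of actions [9]. For general classes, it is insufficient even with well-covered offline data [10]. Positive results therefore usually assume Bellman completeness or low-rank transitions [11, 12].

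Whittle index learning, however, needs realizability at many subsidies of the same arm. This raises the following question.

> *Which arms have realizable Q-functions at all of their Whittle indices, and does this suffice to learn the indices at a cost independent of the number of states?*

We answer both parts for arms with distinct indices.

- We show that the Q-functions at the indices span every column of the transition matrix and determine that matrix. Realizability, Bellman completeness and the linear MDP property therefore coincide. The equivalence is stable in a suitable norm (Theorems 1 and 2).
- We obtain $\tilde{\mathcal O}(1/\sqrt T)$ index error under realizability, with no dependence on the number of states or the index gaps. With linear features and active exploration, the algorithm takes polynomial time and needs no coverage assumption or simulator (Theorems 3 and 4).
- We determine the limits of the approach. On a broad class of full-rank arms, the best $d$ features have error of order $d^{-3/2}$. Allowing ties can make learning exponentially harder (Theorems 5 and 6).

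The new ingredient is the structure theorem. Once it is available, the learning bounds follow by established techniques [12, 13, 14].

## 2 Preliminaries

**RMAB.** Whittle's relaxation separates the arms, so we study one arm. It has state space $\mathcal S=\{1,\dots,S\}$ and state-action space $\mathcal Z=\mathcal S\times\{0,1\}$. The reward $r:\mathcal Z\to[0,1]$ is known. The transition matrix $P\in\mathbb R^{\mathcal Z\times\mathcal S}$, with rows $P_z$, is unknown.

Let $c(s,a)=1-a$ and $\mathrm{sp}(v)=\max v-\min v$. We write $u\equiv v$ when $u-v$ is constant. We use the mixing condition of [6].

**Assumption 1.** Any two rows of $P$ are within total variation distance $\kappa<1$. We set $H=1/(1-\kappa)$.

This gives $\mathrm{sp}(Pv)\le\kappa\,\mathrm{sp}(v)$. Some converse bounds use the stronger *Doeblin condition* $P=(1-\kappa)\mathbf 1\nu_0+\kappa P'$, where $\nu_0$ is a probability vector and $P'$ is stochastic.

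**Whittle Index Policy.** For a subsidy $\lambda$, the Bellman equation is
$$Q_\lambda+g_\lambda\mathbf 1=r+\lambda c+PV_\lambda,\qquad V_\lambda(s)=\max_aQ_\lambda(s,a).\tag{1}$$
By span contraction, $g_\lambda$ is unique and $Q_\lambda$ is unique up to a constant. As in [3, 6], we fix that constant by making the mean entry of $Q_\lambda$ equal to $g_\lambda$. Then $Q_\lambda$ is continuous and piecewise affine in $\lambda$.

Let $D_\lambda(s)=Q_\lambda(s,1)-Q_\lambda(s,0)$. The Whittle index $\lambda^*(s)$ is its zero.

**Assumption 2.** For some $\omega>0$ and all $s,\lambda$,
$$(\lambda^*(s)-\lambda)D_\lambda(s)\ge\omega(\lambda^*(s)-\lambda)^2 .$$

Resting everywhere is greedy for $\lambda\ge H$, and activating everywhere is greedy for $\lambda\le-H$. In both ranges $D_\lambda$ has slope $-1$. Thus the indices lie in $[-H,H]$, and Assumption 2 holds for some $\omega\le1$ whenever each $D_\lambda(s)$ has exactly one zero. It is a quantitative form of indexability.

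**Assumption 3.** The indices are distinct. We label the states so that $\lambda_i:=\lambda^*(i)$ satisfies $\lambda_1<\dots<\lambda_S$.

No lower bound on $\lambda_{i+1}-\lambda_i$ is assumed.

**Q-Learning for Whittle Index.** The algorithms of [3, 5, 6] couple a Q-function update with a subsidy update. For reference state $i$, their target is $(Q_{\lambda_i},\lambda_i)$.

## 3 Least-Squares Q-Learning for Whittle Index

Let $\mathcal F=\{\phi^\top\theta:\theta\in\mathbb R^d\}$ be a $d$-dimensional space of functions on $\mathcal Z$. The linearized networks of [6] span such a space. We always include $\mathbf 1$ and $c$ in $\mathcal F$, which costs at most two features. We scale $\phi$ so that $\|\theta\|_2\le\|\phi^\top\theta\|_\infty$, and let $B$ bound $\|\phi(z)\|_2$. Only $\log B$ enters our results.

The approximation error is
$$\varepsilon(\mathcal F)=\max_i\min_{f\in\mathcal F}\|Q_{\lambda_i}-f\|_\infty .$$
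We call $\mathcal F$ *realizable* if $\varepsilon(\mathcal F)=0$. It is *Bellman complete* if $r+\lambda c+P\max_af\in\mathcal F$ for all $f\in\mathcal F$ and all $\lambda$. The arm is a *linear MDP* in $\mathcal F$ if $r$ and all columns of $P$ belong to $\mathcal F$.

Fix a trajectory length $T$, a failure probability $\delta$, and a sufficiently large absolute constant $C_0$. Put
$$h=1+\lceil H\log(4T/\delta)\rceil,\quad M=2Hh,\quad\iota=\log(4dBHT/\delta),\quad\beta=C_0Md\sqrt\iota .$$
For the observed pairs $Z_k=(S_k,A_k)$, write $\phi_k=\phi(Z_k)$ and define
$$\Lambda_t=I+\sum_{k<t}\phi_k\phi_k^\top,\qquad b_t(z)=\min\{1,\|\phi(z)\|_{\Lambda_t^{-1}}\},$$
$$\hat P_tv(z)=\mathrm{clip}_{[-M,M]}\Big(\phi(z)^\top\Lambda_t^{-1}\sum_{k<t}\phi_kv(S_{k+1})\Big).$$

**Algorithm 1: `LS-Q-Whittle`**

1. *Data.* Collect $T$ transitions, either from a given behavior policy or by exploring in blocks of $2h$ steps. For an exploration block starting at time $t$, set $U^0=0$ and compute
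$$W^j=\mathrm{clip}_{[0,2h]}\big((1+\beta)b_t+\hat P_tU^{j-1}\big),\qquad U^j=\max_aW^j .$$
Act greedily for $W^{2h},\dots,W^1$ in turn.
2. *Q-values.* For a requested subsidy $\lambda$, set $\hat V^0=0$ and compute, for $j\le h$,
$$\hat Q^j=\mathrm{clip}_{[-M,M]}\big(r+\lambda c+\hat P_T\hat V^{j-1}\big),\qquad\hat V^j=\max_a\hat Q^j .$$
3. *Index.* For a requested state $s$, bisect $[-H,H]$ for $\lceil\log_2T\rceil$ rounds. Keep the upper half exactly when $\hat Q^h(s,1)>\hat Q^h(s,0)$ at the midpoint. Return the final midpoint $\hat\lambda(s)$.

Functions are evaluated only at sampled or requested states. The number of arithmetic operations per index is therefore polynomial in $d,T,h$ and independent of $S$.

## 4 Structure and Finite-Time Analysis

Assumptions 1–3 are in force unless stated otherwise.

### 4.1 A ReLU Formulation of the Q-Functions

Define $R_\lambda\in\mathbb R^S$ by $R_\lambda(i)=(\lambda-\lambda_i)^+$.

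**Theorem 1.** *There is an $S\times S$ matrix $\Gamma$ with $\Gamma\mathbf 1\equiv0$ such that, for every $\lambda$,*
$$V_\lambda\equiv V_{\lambda_1}+\Gamma R_\lambda,\qquad Q_\lambda\equiv Q_{\lambda_1}+(\lambda-\lambda_1)c+P\Gamma R_\lambda.\tag{2}$$
*The matrix $\Gamma$ is invertible modulo constants. There is a linear map $X$ such that, for every $v\in\mathbb R^S$,*
$$\Gamma Xv\equiv v,\qquad X\Gamma v\equiv v,\qquad\|Xv\|_\infty\le\frac{2H}{\omega}\,\mathrm{sp}(v).\tag{3}$$
*Under the Doeblin condition, $\Gamma/H$ can be taken to be stochastic.*

As a function of the subsidy, the value function is thus a two-layer ReLU network with one neuron per state. This much is piecewise linearity. The substance of the theorem is (3): the output layer has an inverse whose norm depends on neither $S$ nor the index gaps.

### 4.2 Main Results

For a continuous piecewise affine $u:\mathbb R\to\mathbb R$, let $\mathrm{curv}(u)$ be the sum of its absolute slope changes. This seminorm also governs the weight cost of representing $u$ by a ReLU network [15]. Define
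$$\zeta_Q=\inf_{f}\max_z\ \mathrm{curv}\big(\lambda\mapsto Q_\lambda(z)-f_\lambda(z)\big),\qquad\zeta_P=\min_{\tilde P}\max_z\|P_z-\tilde P_z\|_1 .$$
Here $f$ ranges over continuous piecewise affine paths in $\mathcal F$, and $\tilde P$ over matrices with columns in $\mathcal F$.

**Theorem 2 (rigidity).**

*(a) We have*
$$\mathrm{span}\{\mathbf 1,c,Q_{\lambda_1},\dots,Q_{\lambda_S}\}=\mathrm{span}\{c,r\}+\mathrm{range}(P).$$
*Hence realizability, Bellman completeness and the linear MDP property are equivalent. Each implies $\mathrm{rank}(P)\le d$.*

*(b) The pairs $(Q_{\lambda_i},\lambda_i)$, $i\in\mathcal S$, determine $P$.*

*(c) We have $\zeta_P\le(4H/\omega)\,\zeta_Q$. Under the Doeblin condition, also $\zeta_Q\le H\zeta_P$.*

By (b), the targets of Whittle index based Q-learning encode the whole model. By (a), a linearized network can represent them only if it has at least $\mathrm{rank}(P)-2$ parameters.

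**Remark 1.** No such statement holds at a single subsidy. For any $P$ and any $f\in\mathcal F$, the reward $r=f-P\max_af$ makes $f$ an optimal Q-function at $\lambda=0$.

The same structure makes learning tractable. A stationary behavior policy has stationary laws $\mu$ on $\mathcal S$ and $\nu$ on $\mathcal Z$. Its *feature coverage* is
$$C_\phi=\sup_{0\ne f\in\mathcal F}\|f\|_\infty^2/\nu(f^2).$$
We write $\mu^\pi$ for the stationary state law of a policy $\pi$. The notation $\tilde{\mathcal O}$ hides powers of $\log(dBHT/\delta)$ only.

**Theorem 3 (linear features).** *Suppose that $\mathcal F$ is realizable, or more generally that $\zeta_Q\le\omega/(4H\sqrt T)$. Each of the following holds for Algorithm 1 with probability at least $1-\delta$.*

*(a) Under a stationary behavior policy,*
$$\max_s|\hat\lambda(s)-\lambda^*(s)|=\tilde{\mathcal O}\Big(\frac{dH^{7/2}}{\omega}\sqrt{\frac{C_\phi}{T}}\Big).$$

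*(b) With exploration, and with no coverage assumption,*
$$\sup_\pi\sum_s\mu^\pi(s)\,|\hat\lambda(s)-\lambda^*(s)|=\tilde{\mathcal O}\Big(\frac{d^{5/2}H^{11/2}}{\omega\sqrt T}\Big).$$

Part (a) includes states that were never visited. Part (b) controls the error on the states that any stationary policy visits.

For nonlinear classes, we use Theorem 2(b). A behavior policy has *concentrability* $C$ if, starting from $S_0\sim\mu$, the law of $Z_j$ is at most $C\nu$ for every $j$ and every policy.

**Theorem 4 (arbitrary classes).** *Let $\mathcal G$ be a finite class of functions containing $(\lambda,z)\mapsto Q_\lambda(z)$. From $T$ steps of a stationary behavior policy with concentrability $C$, some estimator achieves, with probability at least $1-\delta$,*
$$\sum_s\mu(s)\,|\hat\lambda(s)-\lambda^*(s)|^2=\tilde{\mathcal O}\Big(\frac{CH^7\log(2|\mathcal G|)}{\omega^2T}\Big).$$

Here $\tilde{\mathcal O}$ hides only powers of $\log(HT/\delta)$. The class may consist of networks of any depth that take the subsidy as an input. Then $\log_2|\mathcal G|$ is at most the number of bits in their weights. This estimator enumerates $\mathcal G$, so the guarantee is statistical only.

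Part of the structure survives without indexability or distinctness.

**Proposition 1.** *Assume only Assumption 1. Let $J$ be the number of distinct values of $\bar\lambda(s)=\sup\{\lambda:D_\lambda(s)>0\}$. If $Q_\lambda\in\mathcal F$ for all $\lambda$, then $\mathrm{rank}(P)\le d+S-J$. If, in addition, states with equal $\bar\lambda$ have equal features $\phi(s,\cdot)$, then $\mathcal F$ is Bellman complete.*

### 4.3 Proof Sketch

**Step 1: One state switches at each index.** Changing the action at one state changes the value of every reward function in the same direction. The slope change of $V_\lambda$ at that index reveals this direction.

**Step 2: Inversion by a change of reward.** Given any vector $v$, choose a reward whose value is $0$ under the all-active policy and $v$ under the all-passive policy. Switching the states in index order writes $v$ as a sum of the directions from Step 1. Each coefficient is a ratio of two advantages under a single policy, so its size does not accumulate over the switches.

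**Step 3: From values to transitions.** Applying $P$ writes $Pv$ as a combination of slope changes of $Q_\lambda$, with bounded coefficients. Regression therefore estimates every Bellman backup correctly, including backups of the algorithm's own inaccurate iterates.

## 5 Limits of Function Approximation

Many standard arms have rank $S$. Consider a restart arm, where activation returns to the first state, and resting advances one state with probability $\kappa$ and otherwise restarts. It satisfies $\mathrm{sp}(Pv)=\kappa\,\mathrm{sp}(v)$. Theorem 1 determines how well such arms can be approximated.

**Theorem 5.**

*(a) Suppose $\mathrm{sp}(Pv)\ge\eta\,\mathrm{sp}(v)$ for all $v$, where $\eta>0$. If some $2d+2$ indices are pairwise at least $\Delta$ apart, then every $d$-dimensional $\mathcal F$ has*
$$\varepsilon(\mathcal F)\ge\frac{\eta\,\omega\Delta}{64H\sqrt d}.$$

*(b) Under the Doeblin condition, for every $d\ge5$ some $\mathcal F$ of dimension at most $d$ has $\varepsilon(\mathcal F)=\mathcal O(H^2d^{-3/2})$.*

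If the indices are evenly spread over a fixed interval, we can take $\Delta\asymp1/d$ whenever $2d+2\le S$. The two bounds then have the same order $d^{-3/2}$.

The next result shows that Theorem 3(a) needs distinct indices. It also shows that $\zeta_Q$ cannot be replaced there by $\varepsilon(\mathcal F)$.

**Theorem 6.** *For every integer $H\ge2$ there are two arms, with common rewards and a common six-dimensional $\mathcal F$, having the following properties.*

- *Both satisfy Assumptions 1 and 2 with $\omega=1$, and both have $Q_\lambda\in\mathcal F$ for every $\lambda$.*
- *Uniformly random actions give $C_\phi=\mathcal O(H)$.*
- *From $T\le2^{H-1}$ such actions, every estimator misses the index of the initial state by at least $1/12$, with probability at least $1/4$, on one of the arms.*

*The same holds with distinct indices if realizability is weakened to $\varepsilon(\mathcal F)\le\xi$, for any prescribed $\xi>0$.*

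## 6 Conclusion

For an arm with distinct Whittle indices, representing its Q-functions amounts to representing its transitions. This identifies exactly when linear features can represent the Q-functions, and it makes realizability sufficient for learning the indices in polynomial time. Whether active exploration achieves polynomial complexity under arbitrary ties remains open.

## A Related Work

**Realizability and Low Rank.** The closest result is due to Weisz, György and Szepesvári [16]. They assume that the Q-function of *every* policy is linear, and obtain a linear MDP after skipping states where actions hardly matter. Theorem 2 uses only $S$ optimal Q-functions along one line of rewards. Other relations among realizability, completeness and low rank appear in [11, 17]. Reweighting and annealing are used in [18] to stabilize fitted iteration without completeness. That sufficiently rich value or policy information identifies a model is the theme of [19, 20].

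**Index Computation.** The one-state switching identity (4) below is classical. It underlies marginal work analysis [21], fast index computation [22], and the line theorem of [23]. We apply it to arbitrary rewards to obtain the inverse (3). Theorem 6 uses the obstruction in [8, 24], where well-covered features leave the observed Bellman equations uninformative, and makes it realizable at all subsidies.

## B Proofs of the Structural Results

### B.1 Proof of Theorem 1

For $0\le i\le S$, let $\pi_i$ rest on $\{1,\dots,i\}$ and activate elsewhere. For any reward $\rho\in\mathbb R^{\mathcal Z}$, let $v_i(\rho)$ solve
$$v\equiv\rho_{\pi_i}+P_{\pi_i}v .$$
By span contraction, the solution is unique and linear in $\rho$ modulo constants, and $\mathrm{sp}(v_i(\rho))\le H\,\mathrm{sp}(\rho)$.

For $i\ge1$, let $G_i$ solve $G_i\equiv e_i+P_{\pi_i}G_i$, where $e_i$ is the indicator of state $i$. Define the linear functional
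$$m_i(\rho)=\rho(i,0)-\rho(i,1)+(P_{i,0}-P_{i,1})\,v_{i-1}(\rho).$$
The policies $\pi_{i-1}$ and $\pi_i$ differ only at $i$, so
$$v_{i-1}(\rho)\equiv\rho_{\pi_i}+P_{\pi_i}v_{i-1}(\rho)-m_i(\rho)e_i .$$
Subtracting this from the equation for $v_i(\rho)$ and using uniqueness gives
$$v_i(\rho)-v_{i-1}(\rho)\equiv m_i(\rho)\,G_i.\tag{4}$$

*The representation.* Put $\lambda_0=-\infty$ and $\lambda_{S+1}=\infty$. Between $\lambda_i$ and $\lambda_{i+1}$ the policy $\pi_i$ is greedy, so $V_\lambda\equiv v_i(r)+\lambda v_i(c)$. Since $c$ is constant under both $\pi_0$ and $\pi_S$, we have $v_0(c)\equiv v_S(c)\equiv0$.

Let $\Gamma$ have columns $\gamma_i=m_i(c)G_i$. By (4), $\gamma_i$ is the slope change of $V_\lambda$ at $\lambda_i$ modulo constants, and $\Gamma\mathbf 1\equiv0$. Continuity gives the first formula in (2), and (1) gives the second.

On $(\lambda_{i-1},\lambda_i]$ we have $D_\lambda(i)=-m_i(r)-\lambda m_i(c)$. This vanishes at $\lambda_i$, so it equals $m_i(c)(\lambda_i-\lambda)$. The interval has positive length by Assumption 3. Assumption 2 therefore gives $m_i(c)\ge\omega$.

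*The inverse.* Given $v\in\mathbb R^S$, define
$$\rho_v(s,1)=0,\qquad\rho_v(s,0)=v(s)-P_{s,0}v,\qquad(Xv)_i=\frac{m_i(\rho_v)}{m_i(c)}.$$
Then $v_0(\rho_v)\equiv0$ and $v_S(\rho_v)\equiv v$. Summing (4) yields
$$v\equiv\sum_im_i(\rho_v)G_i=\Gamma Xv .$$
Thus $\Gamma$ induces a surjection of $\mathbb R^S/\mathbb R\mathbf 1$ onto itself. It is a bijection, so also $X\Gamma v\equiv v$. Since $\|\rho_v\|_\infty\le\mathrm{sp}(v)$,
$$|m_i(\rho_v)|\le(1+2\kappa H)\,\mathrm{sp}(v)\le2H\,\mathrm{sp}(v).$$
This proves (3).

*The Doeblin case.* Choose the representatives
$$v_i(\rho)=(I-\kappa P'_{\pi_i})^{-1}\rho_{\pi_i},\qquad G_i=(I-\kappa P'_{\pi_i})^{-1}e_i\ge0 .$$
Then (4) holds with equality. Hence $\Gamma\ge0$ and $\Gamma\mathbf 1=v_S(c)-v_0(c)=H\mathbf 1$. ∎

### B.2 Proof of Theorem 2

*(a) and (b).* The vector $R_{\lambda_i}$ has support exactly $\{1,\dots,i-1\}$. Hence $\mathbf 1,R_{\lambda_2},\dots,R_{\lambda_S}$ form a basis of $\mathbb R^S$. By Theorem 1, so do $\mathbf 1$ and the vectors $V_{\lambda_i}-V_{\lambda_1}$, $i\ge2$. On this basis, $P\mathbf 1=\mathbf 1$ and
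$$P(V_{\lambda_i}-V_{\lambda_1})=Q_{\lambda_i}-Q_{\lambda_1}+(g_{\lambda_i}-g_{\lambda_1})\mathbf 1-(\lambda_i-\lambda_1)c.\tag{5}$$
Each $Q_{\lambda_i}$ determines $V_{\lambda_i}$ and $g_{\lambda_i}$. This proves (b).

Equation (5) also puts $\mathrm{range}(P)$ in the left side of the identity in (a). Equation (1) then puts $r$ there, and it gives the reverse inclusion. So realizability is equivalent to the linear MDP property, which implies completeness. Finally, completeness implies realizability, because value iteration stays in $\mathcal F$ and converges to $Q_\lambda$ modulo constants.

*(c).* Take a path $f$ in $\mathcal F$ whose residual has curvature at most $\zeta$ at every $z$. The slope change of $Q_\lambda$ at $\lambda_i$ is $P\gamma_i$ plus a constant. Subtract that constant from the slope change of $f$ at $\lambda_i$, and call the result $k_i\in\mathcal F$. Then
$$\sum_i|P\gamma_i(z)-k_i(z)|\le\zeta\quad\text{for every }z.$$

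By (3), $v=\Gamma Xv+\ell(v)\mathbf 1$ for a linear functional $\ell$. Define
$$\tilde Pv=\sum_i(Xv)_ik_i+\ell(v)\mathbf 1\in\mathcal F .$$
Then $\|(P-\tilde P)v\|_\infty\le\zeta\|Xv\|_\infty\le(4H\zeta/\omega)\|v\|_\infty$. This is the first inequality.

Conversely, given $\tilde P$, take $f_\lambda=\tilde P\Gamma R_\lambda$ plus the piecewise affine constant term omitted in (2). The residual's curvature at $z$ is $\|(P_z-\tilde P_z)\Gamma\|_1$. If $\Gamma/H$ is stochastic, this is at most $H\|P_z-\tilde P_z\|_1$. ∎

### B.3 Proof of Proposition 1

Let $P_0$ be the passive transition matrix. Equation (1) gives
$$(I-P_0)V_\lambda\equiv r(\cdot,0)+D_\lambda^+ .$$
Choose $t_0>H$, so that $D_{t_0}^+=0$. Choose $t_1,\dots,t_J$ slightly below the distinct values of $\bar\lambda$. Restricted to one state from each level set of $\bar\lambda$, the vectors $D_{t_j}^+$ form a triangular matrix with positive diagonal.

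It follows that $\mathcal W=\mathrm{span}\{\mathbf 1,V_{t_j}-V_{t_0}:j\le J\}$ has dimension at least $J$. As in (5), $P\mathcal W\subseteq\mathcal F$. This proves the rank bound.

Under the additional hypothesis, every $\max_af$ with $f\in\mathcal F$ is constant on the level sets of $\bar\lambda$. In particular every $V_\lambda$ is. By dimension, $\mathcal W$ consists of all functions constant on these sets. Therefore $P\max_af\in\mathcal F$, and $r\in\mathcal F$ by (1). ∎

## C Proofs of the Finite-Time Bounds

Throughout, $\kappa^{h-1}\le\delta/(4T)$. All index errors are at most $2H$, so we may assume $T\ge4h$.

### C.1 Auxiliary Lemmas

For $b\ge0$, define
$$\mathcal U_b^j(s)=\max_\pi\mathbb E_s^\pi\sum_{k<j}b(Z_k),$$
where the maximum includes nonstationary policies.

**Lemma 1.** *Let $|\lambda|\le H$. Run step 2 of Algorithm 1 with any operator $\hat P$ satisfying $|\hat P\hat V^j-P\hat V^j|\le b$ for $j<h$. Then*
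$$|\hat Q^h(s,1)-\hat Q^h(s,0)-D_\lambda(s)|\le2\,\mathcal U_b^h(s)+2H^2\kappa^h .$$

*Proof.* Let $Q^j,V^j$ be the iterates for the true $P$. They lie in $[-M,M]$, so clipping cannot increase the error. Hence
$$|\hat Q^j-Q^j|\le b+P|\hat V^{j-1}-V^{j-1}|,$$
and induction gives $\max_a|\hat Q^j-Q^j|\le\mathcal U_b^j$. Span contraction gives $\mathrm{sp}(Q^h-Q_\lambda)\le\kappa^h\mathrm{sp}(V_\lambda)\le2H^2\kappa^h$. ∎

**Lemma 2.** *If $\zeta_P\le T^{-1/2}$, then with probability at least $1-\delta/4$ we have $|\hat P_tv-Pv|\le\beta b_t$ for all $t\le T$ and every value function $v$ that Algorithm 1 can produce.*

*Proof.* These functions are bounded by $M$. They are Lipschitz in $\mathcal O(d^2)$ parameters: the subsidy, a regression vector of norm at most $TBM$, and the matrix $\Lambda_t^{-1/2}$ of norm at most one. They therefore lie in a fixed class with a sup-norm $1/T$-net of log-cardinality $\mathcal O(d^2\log(\beta BT))$.

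For fixed $v$, put $n_k=v(S_{k+1})-Pv(Z_k)$. By [25, Theorem 1], with probability at least $1-\delta'$ and for all $t$,
$$\Big\|\sum_{k<t}\phi_kn_k\Big\|_{\Lambda_t^{-1}}^2\le2M^2\log\frac{\sqrt{\det\Lambda_t}}{\delta'}.$$
For arbitrary numbers $y_k$ we also have $\|\sum_{k<t}\phi_ky_k\|_{\Lambda_t^{-1}}\le\sqrt t\max_k|y_k|$. A union bound over the net thus bounds the noise norm by $\mathcal O(Md\sqrt{\log(\beta BT/\delta)})$ on the whole class.

Let $\tilde P$ attain $\zeta_P$. Write $\tilde Pv=\phi^\top\theta$ and $y=(P-\tilde P)v$. Then $\|\theta\|_2\le2M$ and $|y|\le M/\sqrt T$. Before clipping, the estimation error at $z$ is
$$\phi(z)^\top\Lambda_t^{-1}\Big(-\theta+\sum_{k<t}\phi_kn_k+\sum_{k<t}\phi_ky(Z_k)\Big)-y(z).$$
Since $\mathbf 1\in\mathcal F$, Cauchy–Schwarz gives $\|\phi(z)\|_{\Lambda_t^{-1}}\ge(1+T)^{-1/2}$. For large $C_0$, the error is therefore at most $\beta\|\phi(z)\|_{\Lambda_t^{-1}}$. After clipping it is also at most $2M\le\beta$. ∎

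**Lemma 3.** *Let $n=\lfloor(T-1)/h\rfloor$. Under a stationary behavior policy, $Z_h,Z_{2h},\dots,Z_{nh}$ can be coupled to agree with $n$ independent draws from $\nu$, with probability at least $1-\delta/4$.*

*Proof.* Given the preceding terms, each has a law within total variation distance $\kappa^h$ of $\nu$. Couple them successively. ∎

### C.2 Proof of Theorem 3

Theorem 2 gives $\zeta_P\le T^{-1/2}$. On the event of Lemma 2, Lemma 1 applies with $b=\beta b_T$ at every subsidy in $[-H,H]$. By Assumption 2, an advantage error of at most $e$ cannot misdirect bisection at distance more than $e/\omega$ from the index. Thus
$$|\hat\lambda(s)-\lambda^*(s)|\le\frac{2\beta\,\mathcal U_{b_T}^h(s)+2H^2\kappa^h}{\omega}+\frac{2H}{T}.\tag{6}$$

*(a).* Let $\Sigma=\nu(\phi\phi^\top)$, so that $C_\phi=\max_z\|\phi(z)\|_{\Sigma^{-1}}^2$. The matrix Chernoff bound [26] states that $n$ independent draws have Gram matrix at least $n\Sigma/2$, except with probability $de^{-n/(8C_\phi)}$.

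If $n<8C_\phi\log(4d/\delta)$, the claim follows from the trivial bound $2H$. Otherwise Lemma 3 gives $b_T\le\sqrt{2C_\phi/n}$ with probability at least $1-\delta/2$. Substitute $\mathcal U_{b_T}^h\le h\sqrt{2C_\phi/n}$ into (6).

*(b).* In a block starting at $t$, Lemma 2 and induction give
$$U^j\ge\mathcal U_{b_t}^j\ge\mathcal U_{b_T}^j,\qquad W^j\le(1+2\beta)b_t+PU^{j-1}.$$
Unroll the second inequality over the $N_0=\lfloor T/(2h)\rfloor$ complete blocks. By Azuma's inequality, the martingale terms total $\mathcal O(h\sqrt{T\iota})$ with probability at least $1-\delta/4$.

Fix a position within the blocks. The regularized Gram matrix of earlier features at that position is at most $\Lambda_t$. The elliptical potential bound [25, Lemma 11] therefore bounds the sum of the corresponding values $b_t^2$ by $2d\log(1+TB^2)$. Applying Cauchy–Schwarz and summing over the $2h$ positions gives
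$$\frac1{N_0}\sum_{\text{blocks}}\mathcal U_{b_T}^{2h}(S_t)=\mathcal O\Big(\beta h^{3/2}\sqrt{d\iota/T}\Big).$$

From any state, one can follow a stationary policy $\pi$ for $h$ steps and then maximize the accumulated $b_T$. Hence every term of this average is at least $\mu^\pi(\mathcal U_{b_T}^h)-h\kappa^h$. Averaging (6) over $\mu^\pi$ and using $\beta=\tilde{\mathcal O}(dH^2)$ proves the claim. ∎

### C.3 Proof of Theorem 4

Let $\mathcal M$ be the set of kernels that, with reward $r$, satisfy Assumptions 1–3 for the given $\kappa$ and some margin, and whose Q-function lies in $\mathcal G$. The Q-function determines the indices. Theorem 2(b) therefore gives $|\mathcal M|\le|\mathcal G|$, and $P\in\mathcal M$. Choose a maximum likelihood kernel $\hat P\in\mathcal M$ and return its indices.

Put $x=\log(4|\mathcal G|/\delta)$. For $P'\in\mathcal M$, let $u(z)$ be the squared total variation distance between $P'_z$ and $P_z$. Their Hellinger affinity is at most $\sqrt{1-u(z)}\le e^{-u(z)/2}$. Consequently
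$$\prod_{t<T}e^{u(Z_t)/2}\sqrt{P'_{Z_t}(S_{t+1})/P_{Z_t}(S_{t+1})}$$
has mean at most one. The likelihood ratio of $\hat P$ is at least one. Markov's inequality and a union bound thus give $\sum_tu(Z_t)\le2x$ for $\hat P$, with probability at least $1-\delta/4$.

For independent draws from $\nu$, we have $\mathbb Ee^{-u}\le e^{-\nu(u)/2}$. Another union bound and Lemma 3 give $\sum_tu(Z_t)\ge n\nu(u)/2-x$ for all $P'$, with probability at least $1-\delta/2$. Therefore $\hat P$ satisfies $\nu(u)\le6x/n$.

The value iterates of $\hat P$ have span at most $2H^2$, so Lemma 1 applies with $b=2H^2\sqrt u$. At $\lambda=\hat\lambda(s)$, the advantage in the model $\hat P$ vanishes, and its $h$-step approximation has size at most $2H^2\kappa^h$. Hence
$$\omega|\hat\lambda(s)-\lambda^*(s)|\le2\,\mathcal U_b^h(s)+4H^2\kappa^h .$$
Finally, Cauchy–Schwarz and concentrability give
$$\mu\big((\mathcal U_b^h)^2\big)\le h^2C\nu(b^2)\le24\,Ch^2H^4x/n .\qquad\blacksquare$$

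## D Proofs for Section 5

### D.1 Proof of Theorem 5

*(a).* Put $K_0=4H/(\eta\omega)$. By (3), $\mathrm{sp}(x)\le K_0\,\mathrm{sp}(P\Gamma x)$ for every $x$.

Let $t_0<\dots<t_{2d+1}$ be the separated indices, belonging to states $s_0,\dots,s_{2d+1}$. For $1\le j\le2d$, set
$$x^j=\frac{R_{t_{j+1}}-R_{t_j}}{t_{j+1}-t_j}-\frac{R_{t_j}-R_{t_{j-1}}}{t_j-t_{j-1}} .$$
Then $x^j(s_k)=\mathbf 1\{j=k\}$. By (2), $P\Gamma x^j$ is the same combination of Q-functions, modulo constants. So some $f_j\in\mathcal F$ satisfies $\mathrm{sp}(P\Gamma x^j-f_j)\le8\varepsilon(\mathcal F)/\Delta$.

By Hahn–Banach, for $1\le k\le2d$ there is a linear functional $\ell_k$ on $\mathbb R^{\mathcal Z}$ with
$$\ell_k(P\Gamma x)=x(s_k)-x(s_0),\qquad|\ell_k(u)|\le K_0\,\mathrm{sp}(u).$$
The $2d\times2d$ matrix $(\ell_k(f_j))$ has rank at most $d$. Its entries differ from those of the identity by at most $8K_0\varepsilon(\mathcal F)/\Delta$. Every matrix of rank at most $d$ is at Frobenius distance at least $\sqrt d$ from $I_{2d}$. Hence $2d\cdot8K_0\varepsilon(\mathcal F)/\Delta\ge\sqrt d$, which is the claim.

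*(b).* We use the classical Kolmogorov width of the Sobolev class $W_1^2$ [27, Chapter VII]. For every $n\ge2$, some $n$-dimensional space approximates each function on $[0,1]$ with $\int|u''|\le1$ uniformly within $\mathcal O(n^{-3/2})$.

Hinge functions are uniform limits of such functions. Rescale to $[-H,H]$ and evaluate at the indices. This gives a space $\mathcal E\subseteq\mathbb R^S$ of dimension at most $d-3$ that approximates each $R_{\lambda_i}$ within $\mathcal O(Hd^{-3/2})$. Take
$$\mathcal F=\mathrm{span}\{\mathbf 1,c,Q_{\lambda_1}\}+P\Gamma\mathcal E .$$
The claim follows from (2), since $P\Gamma/H$ is stochastic. ∎

### D.2 Proof of Theorem 6

*The arms.* Let $\kappa=1-1/H$, and label the arms by $\sigma\in\{0,1\}$. The states are the initial state $o=(0,1)$ and the pairs $(i,y)$ with $1\le i\le H$ and $y\in\{0,1\}$.

A *reset* moves uniformly to $o$, $(H,0)$ or $(H,1)$. Layer $H$ always resets. From $(i,y)$ with $i<H$, action $a$ resets with probability $1-\kappa$ and otherwise leads to $(i+1,\sigma_iay)$. Here $\sigma_{H-1}=\sigma$, and all other $\sigma_i$ equal one.

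Passive rewards are zero. Active rewards are $\rho_{i,y}=1$, except that $\rho_o=\rho_{H,0}=0$. Both arms satisfy the Doeblin condition.

*The indices.* Put $E_i=V_\lambda(i,1)-V_\lambda(i,0)$ and $E_{H+1}=0$. For any active rewards with $\rho_{i,1}\ge\rho_{i,0}$, backward induction in (1) gives
$$D_\lambda(i,y)=\rho_{i,y}-\lambda+\kappa\sigma_iyE_{i+1},\qquad E_i=\big(\rho_{i,1}+\kappa\sigma_iE_{i+1}-\max\{\lambda,\rho_{i,0}\}\big)^+.\tag{7}$$
Each $E_i$ is nonnegative and nonincreasing in $\lambda$. All slopes of $D_\lambda$ are therefore at most $-1$, so $\omega=1$.

For our rewards, $E_H=e(\lambda):=(1-\lambda^+)^+$, and $E_i=\sigma\kappa^{H-i}e(\lambda)$ for $1\le i<H$. Hence
$$\lambda^*(o)=\frac{\sigma\kappa^H}{1+\kappa^H}.$$
Since $\kappa^H\ge1/4$, the two indices differ by at least $1/5$.

*Realizability.* For $1\le i<H$, we have $V_\lambda(i,0)=\alpha+\kappa V_\lambda(i+1,0)$ with $\alpha$ independent of $i$. Thus $V_\lambda(i,0)$ is affine in $\kappa^{H-i}$. Substituting into (1) shows that every $Q_\lambda$ lies in
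$$\mathcal F=\mathrm{span}\big\{\mathbf 1,\ c,\ r,\ \mathbf 1_{i=H},\ \kappa^{H-i},\ ay\,\kappa^{H-i}\mathbf 1_{i<H}\big\}.$$

*Coverage.* Let $f\in\mathcal F$ have coefficients $\theta_1,\dots,\theta_6$ in this basis. Then
$$\begin{aligned}
f((H,0),0)-f((H,0),1)&=\theta_2,\\
f((H,1),1)-f((H,0),1)&=\theta_3,\\
f((H-1,0),0)-f(o,0)&=(\kappa-\kappa^H)\theta_5,\\
f(o,1)-f(o,0)&=\kappa^H\theta_6-\theta_2 .
\end{aligned}$$
The values $f(o,0)$ and $f((H,0),1)$ then determine $\theta_1$ and $\theta_4$. Both $\kappa^H$ and $\kappa-\kappa^H$ are at least $1/4$. So $\|f\|_\infty$ is at most a constant times the largest $|f|$ on these six pairs. Under uniform actions, each pair has stationary mass at least $1/(48H)$. Hence $C_\phi=\mathcal O(H)$.

*Indistinguishability.* The arms differ only at the pair $((H-1,1),1)$. Visiting it requires $H$ consecutive activations, which occur within $T$ steps with probability at most $T2^{-H}\le1/2$. The two trajectory laws are thus within total variation distance $1/2$. No estimate is within $1/12$ of both indices, so the two failure probabilities sum to at least $1/2$.

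*Distinct indices.* Perturb the active rewards slightly within $[0,1]$, preserving $\rho_{i,1}\ge\rho_{i,0}$. By (7), a state's index is strictly increasing in its own reward and otherwise depends only on later layers. Choose the rewards from the last layer backward, avoiding finitely many values at each choice. This makes the indices distinct within each arm.

The margin, transitions and coverage are unchanged. Each $Q_\lambda$ moves in span by at most $H$ times the span of the perturbation. A sufficiently small perturbation therefore gives $\varepsilon(\mathcal F)\le\xi$ and keeps the two indices of $o$ more than $1/6$ apart. ∎
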